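# Condition Number Regularization with Sparsity: The Path Can Have $2^{p^{2-o(1)}}$ Breakpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the Gaussian likelihood under a bound $\kappa$ on the condition number gives a covariance estimator with an unusually simple regularization path. Won, Lim, Kim and Rajaratnam (2013) showed that its extreme eigenvalues are monotone in $\kappa$, so that in dimension $p$ the path has at most $p$ breakpoints. We determine how much of this survives, in the worst case over the data, when the inverse covariance matrix must also be sparse. For the worst prescribed zero pattern, and for a graphical lasso penalty of any fixed positive size, the largest possible number of breakpoints is $2^{p^{2-o(1)}}$. For the worst pattern inside a band of fixed, sufficiently large width, it is $2^{\Theta(p)}$. Once $p$ is large, the breakpoints can be placed near any given $\kappa_0>1$, and the largest estimated eigenvalue crosses a fixed level equally often. A held-out negative log-likelihood can have a comparable number of local minima. The proof makes the eigenvalue constraint carry out repeated squaring, and uses sets without arithmetic progressions to fit $p^{2-o(1)}$ squarings into one matrix. The examples are finely tuned, and the lower bounds concern exact paths.

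**Keywords:** covariance selection; condition number; regularization path; graphical lasso; semidefinite programming; progression-free sets

## 1 Introduction

Let $S$ be a positive definite sample covariance matrix computed from centred Gaussian vectors in $\mathbb R^p$. Up to constants, the negative log-likelihood of a precision matrix $\Omega=\Sigma^{-1}$ is

$$f_S(\Omega)=\operatorname{tr}(S\Omega)-\log\det\Omega .$$

Won et al. (2013) obtain a well-conditioned estimate from the problem

$$\text{minimize } f_S(\Omega)\quad\text{subject to}\quad \operatorname{cond}(\Omega)=\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega)\le\kappa. \tag{1}$$

They solve it explicitly and prove that the estimated eigenvalues move monotonically with $\kappa$. They point to this property as an advantage over the lasso. Their formulation imposes no sparsity, and it is natural to ask whether the path theory extends to estimates that are sparse as well as well-conditioned. We show that monotonicity then fails, and that the number of breakpoints can be nearly as large as real algebraic geometry permits.

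The closest earlier work is that of Oh, Rajaratnam and Won (2015). They extend the path calculation to losses consisting of an orthogonally invariant term and a linear term. For other losses, as needed for sparse estimation, they use operator splitting at a fixed $\kappa$. We know of no earlier lower bound for the path in $\kappa$ of a sparse estimator.

Exponentially long paths are known for parametric linear programs (Murty, 1980), support vector machines (Gärtner, Jaggi and Maria, 2012) and the lasso (Mairal and Yu, 2012). Those examples pass through exponentially many active sets. Here there are only $3^p$ ways to label $p$ eigenvalues as truncated above, truncated below or free, and the number of breakpoints we obtain is far larger. The mechanism is therefore different: it uses the curvature of the semidefinite cone.

Three ingredients have antecedents. Repeated squaring by semidefinite constraints is a standard source of examples; see Ramana (1997). Faces of cones of sparse semidefinite matrices were studied through vectors with prescribed orthogonality relations by Agler et al. (1988). Progression-free sets were used to remove unwanted triangles by Ruzsa and Szemerédi (1978), and unwanted terms in matrix multiplication by Coppersmith and Winograd (1990).

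### 1.1 Regularization by truncating sample eigenvalues

The solution of (1) keeps the eigenvectors of $S$ and clips its eigenvalues to an interval $[\tau(\kappa),\kappa\tau(\kappa)]$. Proposition 1 of Won et al. (2013) states that, almost surely, these intervals are nested. Each sample eigenvalue is therefore released from truncation once as $\kappa$ grows. Between releases, their Theorem 1 expresses the solution as a rational function of $\kappa$.

Call $\kappa>1$ a *breakpoint* if the solution is not real analytic at $\kappa$. The path of (1) has at most $p$ breakpoints.

### 1.2 Regularization with prescribed or estimated zeros

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Combining (1) with covariance selection (Dempster, 1972) gives

$$\text{minimize } f_S(\Omega)\quad\text{subject to}\quad \Omega\in\mathcal L_G,\quad \operatorname{cond}(\Omega)\le\kappa. \tag{2}$$

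Combining it with the graphical lasso (Friedman, Hastie and Tibshirani, 2008) gives

$$\text{minimize } f_S(\Omega)+\mu\sum_{i\ne j}|\Omega_{ij}|\quad\text{subject to}\quad \operatorname{cond}(\Omega)\le\kappa. \tag{3}$$

In both cases we write $\widehat\Omega(\kappa)$ for the solution and $\widehat\Sigma(\kappa)$ for its inverse. Only $\kappa$ varies along the path.

A graph has *bandwidth at most $b$* if $|i-j|\le b$ for all its edges. Let $\mathcal N(p,b)$ be the largest number of breakpoints of (2) over such graphs and all $S\succ0$. Let $r_3(b)$ be the largest size of a subset of $\{1,\dots,b\}$ with no three-term arithmetic progression. We prove that, for $b<p$ and $b$ above an absolute constant,

$$2^{c\,p\,r_3(b)}\le \mathcal N(p,b)\le 2^{Cpb}, \tag{4}$$

where $c,C>0$ are absolute. Behrend (1946) showed that $r_3(b)\ge b\exp\{-O(\sqrt{\log b})\}$. Hence the two exponents agree up to a factor $b^{o(1)}$. This gives $2^{\Theta(p)}$ for fixed $b$ and $2^{p^{2-o(1)}}$ for unrestricted graphs.

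Section 2 states these bounds and describes the construction. Section 3 treats (3), and Section 4 treats the selection of $\kappa$. Throughout, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|\cdot\|$ is the Frobenius norm, and $\oplus$ forms block diagonal matrices.

## 2 The regularization path under a zero pattern

### 2.1 Characterization of the solution and bounds on the path

The condition number constraint says that $uI\preceq\Omega\preceq\kappa uI$ for some $u$. Both problems are convex in $(\Omega,u)$.

**Lemma 1.** Let $S\succ0$ and $\kappa>1$. Problem (2) has a unique solution, which is continuous in $(S,\kappa)$. A positive definite $\Omega\in\mathcal L_G$ is the solution if and only if there are $u$, matrices $\Lambda_1,\Lambda_2\succeq0$, and a symmetric $\Psi$ vanishing on the diagonal and the edges, such that

$$\begin{gathered}
uI\preceq\Omega\preceq\kappa uI,\qquad S-\Omega^{-1}+\Psi=\Lambda_1-\Lambda_2,\qquad \operatorname{tr}\Lambda_1=\kappa\operatorname{tr}\Lambda_2,\\
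\langle\Lambda_1,\Omega-uI\rangle=\langle\Lambda_2,\kappa uI-\Omega\rangle=0 .
\end{gathered}\tag{5}$$

The same statements hold for (3), with $\Psi$ a subgradient of the penalty at $\Omega$.

*Proof.* See the Appendix.

Our main result is the following lower bound.

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal I\subset(1,\infty)$ be an open interval containing $\kappa_0$, and let $p\ge C_0\kappa_0^2$ and $C_0\le b<p$. Then there are a graph $G$ of bandwidth at most $b$, an integer $D\ge c_0\,p\,r_3(b)$, points $\kappa_1<\dots<\kappa_{2^D+1}$ of $\mathcal I$, and a nonempty open set of matrices $S\succ0$ for which the path of (2) satisfies:

1. The numbers $\lambda_{\max}(\widehat\Sigma(\kappa_j))-S_{pp}$ are nonzero and alternate in sign.
2. Vertex $p$ is isolated, and the eigenvalue $\widehat\Sigma_{pp}(\kappa_j)$ is alternately equal to $S_{pp}$ and truncated below it.
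3. There are at least $2^D$ breakpoints in $\mathcal I$.

*Proof.* See the Appendix.

Thus the truncation level is not monotone, and one eigenvalue can be truncated and released $2^{D-1}$ times. The next theorem shows that the count is close to the worst possible.

**Theorem 2.** There is an absolute constant $C$ such that, for every $S\succ0$, every $1\le b<p$ and every graph of bandwidth at most $b$, the path of (2) has at most $2^{Cpb}$ breakpoints. For every $S\succ0$ and $\mu>0$, the path of (3) has at most $2^{Cp^2}$ breakpoints.

*Proof.* See the Appendix.

**Remark.** The behaviour in Theorem 1 occurs in a correctly specified model. Take $S$ in the open set, and let $\Sigma_0^{-1}$ minimize $f_S$ over the positive definite matrices in $\mathcal L_G$. Then $\Sigma_0$ agrees with $S$ on the diagonal and the edges, and these are the only entries that (2) uses. For $n$ observations from $N(0,\Sigma_0)$, conclusions 1–3 therefore hold with probability tending to one as $n\to\infty$ with $p$ fixed.

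### 2.2 A geometric perspective on the lower bound

Given $B$, a positive semidefinite matrix $\left(\begin{smallmatrix}I&B^T\\B&C\end{smallmatrix}\right)$ has least rank when $C=BB^T$. On this part of the boundary of the cone, linear conditions on $C$ become quadratic equations in $B$. We arrange for the slack matrix $\Omega-uI$ to contain such a block, in a suitable basis and in a limit.

**Repeated squaring.** Let $\widetilde B$ have rows and columns $0,\dots,3D$. For $q=0,\dots,D-1$, its principal submatrix on $3q,\dots,3q+3$ is

$$\begin{pmatrix}x_q&-t&0&-t\\ t&x_q'&-t&0\\ -t&t&x_q''&0\\ x_q'''&0&t&x_{q+1}\end{pmatrix},$$

and all remaining entries are zero. Call the row pairs $(3q,3q+1)$, $(3q+1,3q+2)$, $(3q+2,3q+3)$ and $(3q,3q+3)$ *tested*. Their inner products, divided by $t$, are

$$x_q-x_q',\qquad x_q'-x_q''-t,\qquad x_q''-x_q''',\qquad x_qx_q'''/t-x_{q+1}. \tag{6}$$

For $a\ge0$, put $a_0=a$ and $a_{q+1}=a_q^2/2$. Setting the quantities (6) equal to

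$$0,\qquad -t,\qquad 0,\qquad ta_{q+1} \tag{7}$$

gives $x_{q+1}/t=(x_q/t)^2-a_{q+1}$. By the double angle formula,

$$x_0=ta\cos\varphi\quad\Longrightarrow\quad x_D=ta_D\cos(2^D\varphi). \tag{8}$$

**Packing.** The matrix $\widetilde B$ spends three rows on each squaring. We now reuse rows and columns.

Fix integers $1\le w\le\ell$ with $\ell\ge4$. Call a matrix *local* if its row and column indices are assigned integer *sites*, with $O(w)$ indices per site, and each nonzero entry joins sites at distance $O(1)$. The constants here are absolute. Sums and products of local matrices are local. So are Cholesky factors, when indices are ordered by site. In that order a local symmetric matrix has bandwidth $O(w)$.

**Lemma 2.** Let $D=\lfloor(\ell\,r_3(w)-1)/3\rfloor$. The rows of $\widetilde B$ can be split into $O(\ell)$ classes, and likewise its columns, so that the matrix $B$ obtained by summing within classes has these properties:

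1. No two nonzero entries of $\widetilde B$ land in the same position.
2. The tested pairs become distinct pairs of distinct rows, with the same inner products.
3. $B$ is local.

*Proof.* See the Appendix.

**A model problem.** Let $B^\circ$ be the value of $B$ when $t=1$ and all the $x$ variables vanish. Let $\mathcal P$ be the set of pairs of rows of $B$, equal rows included, that share a column in which neither entry is identically zero. Put

$$\gamma=\frac1{2\kappa_0},\qquad m=\lceil96\kappa_0^2\rceil,\qquad \omega=1+\max_i(B^\circ B^{\circ T})_{ii}.$$

Consider matrices $Z=Z'\oplus z_1\oplus z_2\oplus z_3I_m$, of order $N$ say, where

$$Z'=M\oplus\operatorname{diag}_i(\omega t-C_{ii})\oplus(\alpha t+x_0)\oplus(t-x_0)\oplus tI_K,\qquad M=\begin{pmatrix}tI&B^T\\B&C\end{pmatrix}.$$

Here $C$ is symmetric, is supported on $\mathcal P$, and takes the values (7) at the tested pairs. The constants $\alpha\in\{1,2\}$ and $K$ are fixed in Lemmas 3 and 4. By construction, $\operatorname{tr}Z'=Tt$ for a constant $T>0$.

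Since $4+2/\gamma+4/\gamma^2\le m/4$, there is $h\in(-1,0)$ with

$$mh(1+h)=-(4+2/\gamma+4/\gamma^2).$$

Let $H$ be the matrix with $Z'=0$ and $(z_1,z_2,z_3)=(2/\gamma,-2,h)$. Define $\mathcal V_a$ as the linear space of all $Z$ of the above form that satisfy

$$\operatorname{tr}Z+\langle H,Z\rangle+\gamma z_1=x_D. \tag{9}$$

The choice of $h$ ensures that $H\in\mathcal V_a$. Equation (9) can be rewritten as

$$z_2=Tt+g_1z_1+g_3z_3-x_D,\qquad g_1=1+\gamma+2/\gamma,\quad g_3=m(1+h). \tag{10}$$

For $t>0$ put $R=C-BB^T/t$. Let $Z^\circ\in\mathcal V_0$ be the point with $t=z_1=z_3=1$, $B=B^\circ$ and $R=0$. It is positive semidefinite and singular, and its diagonal entries are positive. Let $A\succeq0$ equal $(-B^\circ,I)^T(-B^\circ,I)$ on the block $M$ and zero elsewhere. Then

$$\langle A,Z\rangle=\operatorname{tr}R+\|B-tB^\circ\|^2/t. \tag{11}$$

For an integer $k\ge1$ and a real parameter $s$, let $(\theta(s),Z(s))$ minimize the strictly convex quadratic function

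$$\Phi_s(\theta,Z)=\tfrac12\|\theta I+Z-Z^\circ\|^2+\tfrac k2\theta^2+\tfrac12(\theta+s)^2+\tfrac12\{\theta+s-\gamma(z_1-1)\}^2+\langle A,Z\rangle \tag{12}$$

over $\theta\in\mathbb R$ and positive semidefinite $Z\in\mathcal V_a$. Later, $s$ will represent a change in $\kappa$, and $\theta$ the resulting change in $\lambda_{\min}(\widehat\Omega)$.

**Lemma 3.** There is $\alpha\in\{1,2\}$ such that the following holds for any $K$, any $k$ and any neighbourhood $\mathcal U$ of $Z^\circ$. For all sufficiently small $a>0$ there are $s_1<\dots<s_{2^D+1}$ such that $Z(s_j)\in\mathcal U$ and the numbers $\theta(s_j)$ are nonzero and alternate in sign.

*Proof.* See the Appendix.

**From the model to a graph.** After an isometric embedding, all the equations defining $\mathcal V_a$ can be expressed by zeros.

**Lemma 4.** There are $K,k=O(\ell+m)$ such that, for all sufficiently small $a\ge0$, there are an $(N+k)\times N$ matrix $Q$ with $Q^TQ=I$ and a graph $G_+$ satisfying, for symmetric $Z$,

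$$QZQ^T\in\mathcal L_{G_+}\iff Z\in\mathcal V_a .$$

On $\mathcal V_a$ we have $(QZQ^T)_{12}=z_1/4$. In addition, either one of the following can be arranged.

1. The matrices in $\mathcal L_{G_+}$ are local, with a common assignment of sites.
2. There is a neighbourhood $\mathcal U$ of $Z^\circ$, independent of $a$, such that for each edge $\{i,j\}$ the entry $(QZQ^T)_{ij}$ is nonzero and of one sign on $\mathcal U\cap\mathcal V_a$.

*Proof.* See the Appendix.

Form $G$ from $G_+$ by adding two vertices $1'$ and $2'$. Join $1'$ to the neighbours $j\ge3$ of vertex $1$, and $2'$ to those of vertex $2$. Add the edges $\{1,1'\}$, $\{2,2'\}$ and $\{1',2'\}$. Let $U$ be the matrix whose columns, which are mutually orthogonal, are

$$\frac{e_1+e_{1'}}{\sqrt2},\quad \frac{e_2+e_{2'}}{\sqrt2},\quad e_3,\ \dots,\ e_{N+k},\quad \frac{\sqrt{\kappa_0}}2\{(e_1-e_{1'})\pm(e_2-e_{2'})\},$$

with the plus sign first.

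**Proposition 1.** For small $\eta>0$ there are matrices $S_\eta\succ0$, tending to $(UU^T)^{-1}$ as $\eta\downarrow0$, with the following property. For each fixed $s$ with $z_1(s)>0$, the solution of (2) for $G$, $S_\eta$ and $\kappa=\kappa_0(1+\eta s)$ satisfies

$$\widehat\Omega=U\{I+\eta W(s)+o(\eta)\}U^T,\qquad W(s)=(\theta I+QZQ^T)\oplus(\theta+s)\oplus(\theta+s-\gamma z_1), \tag{13}$$

where $(\theta,Z)=(\theta(s),Z(s))$. In particular, both $\lambda_{\min}(\widehat\Omega)$ and $\lambda_{\max}(\widehat\Omega)/\kappa$ equal $1+\eta\theta(s)+o(\eta)$.

*Proof.* See the Appendix.

## 3 The regularization path under a lasso penalty

Theorem 1 uses a specially designed graph. Problem (3) takes no graph as input, but the data can lead the penalty to select such a graph.

**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\mu>0$, let $\mathcal I\subset(1,\infty)$ be an open interval containing $\kappa_0$, and let $p\ge C_0\kappa_0^2$. For some $S\succ0$, the path of (3) has at least $2^{c_0p\,r_3(p)}$ breakpoints in $\mathcal I$, and $\lambda_{\max}(\widehat\Sigma(\kappa))$ crosses a fixed level at least that many times there.

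*Proof.* See the Appendix.

Together with Theorem 2, this gives the worst-case count $2^{p^{2-o(1)}}$ for (3).

## 4 Selection of the regularization parameter

Won et al. (2013) choose $\kappa$ by cross-validated likelihood. For one split of the data, with training covariance $S$ and held-out covariance $S'$, the quantity to be minimized is $f_{S'}(\widehat\Omega(\kappa))$.

**Theorem 4.** Under the assumptions of Theorem 1, there are a graph of bandwidth at most $b$ and matrices $S,S'\succ0$ such that, along the path of (2), the function $f_{S'}(\widehat\Omega(\kappa))$ has at least $2^{D-1}-1$ local minima in $\mathcal I$, separated by strictly larger values. Here $D\ge c_0\,p\,r_3(b)$.

*Proof.* See the Appendix.

**Remark.** These results do not prevent approximation of the path on a grid. Let $1<\kappa<\kappa'$ and $u=\lambda_{\min}(\widehat\Omega(\kappa'))$. Adding $u(\kappa'-\kappa)(\kappa-1)^{-1}I$ to $\widehat\Omega(\kappa')$ gives a matrix feasible at $\kappa$. Optimality under rescaling gives $u\operatorname{tr}S\le\operatorname{tr}(S\widehat\Omega(\kappa'))\le p$. Hence the optimal values at $\kappa$ and $\kappa'$ differ by at most $p(\kappa'-\kappa)/(\kappa-1)$.

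The oscillations we construct are very small, and we give no bound on the precision or sample size needed to observe them. We also leave open the factor $b/r_3(b)$ between the exponents in (4), and the behaviour of special graphs such as trees and full bands.

## References

Agler J, Helton JW, McCullough S, Rodman L. Positive semidefinite matrices with a given sparsity pattern. Linear Algebra and its Applications. 1988; 107:101–149.

Basu S, Pollack R, Roy M-F. Algorithms in Real Algebraic Geometry. 2nd ed. Springer; 2006.

Behrend FA. On sets of integers which contain no three terms in arithmetical progression. Proceedings of the National Academy of Sciences. 1946; 32:331–332.

Coppersmith D, Winograd S. Matrix multiplication via arithmetic progressions. Journal of Symbolic Computation. 1990; 9:251–280.

Dempster AP. Covariance selection. Biometrics. 1972; 28:157–175.

Erisman AM, Tinney WF. On computing certain elements of the inverse of a sparse matrix. Communications of the ACM. 1975; 18:177–179.

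Friedman J, Hastie T, Tibshirani R. Sparse inverse covariance estimation with the graphical lasso. Biostatistics. 2008; 9:432–441.

Gärtner B, Jaggi M, Maria C. An exponential lower bound on the complexity of regularization paths. Journal of Computational Geometry. 2012; 3:168–195.

Mairal J, Yu B. Complexity analysis of the lasso regularization path. Proceedings of the 29th International Conference on Machine Learning; 2012.

Murty KG. Computational complexity of parametric linear programming. Mathematical Programming. 1980; 19:213–219.

Oh S-Y, Rajaratnam B, Won J-H. Towards a sparse, scalable, and stably positive definite (inverse) covariance estimator. arXiv:1502.00471; 2015.

Ramana MV. An exact duality theory for semidefinite programming and its complexity implications. Mathematical Programming. 1997; 77:129–162.

Ruzsa IZ, Szemerédi E. Triple systems with no six points carrying three triangles. Colloquia Mathematica Societatis János Bolyai. 1978; 18:939–945.

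Won J-H, Lim J, Kim S-J, Rajaratnam B. Condition-number-regularized covariance estimation. Journal of the Royal Statistical Society Series B. 2013; 75:427–450.

## Appendix

### Proof of Lemma 1

The feasible matrices of (2) are $u\{I+(\kappa-1)X\}$, where $u>0$ and $X$ lies in the compact set $\{X\in\mathcal L_G:0\preceq X\preceq I\}$. For given $X$ the optimal scale is $u=p/\operatorname{tr}[S\{I+(\kappa-1)X\}]$, which is continuous in $(S,\kappa,X)$. For (3), drop the restriction to $\mathcal L_G$ and add the penalty to the denominator.

A minimizer therefore exists. It is unique by strict convexity, and uniqueness and compactness give continuity. The point $\Omega=I$ with $1/\kappa<u<1$ is strictly feasible. Hence the Karush–Kuhn–Tucker conditions, which are (5), are necessary and sufficient. ∎

### Proof of Lemma 2

Take a progression-free subset of $\{1,\dots,w\}$ of size $r_3(w)$. Cut $0,\dots,3D$ into consecutive segments of length $\ell$, the last possibly shorter. Assign distinct elements of the set to the segments, and write $r(i)$ for the element assigned to the segment containing $i$.

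Let $\pi(i)$ run through $1,\dots,\ell$ on the first segment, through $\ell,\dots,1$ on the second, and so on alternately. Then $|\pi(i)-\pi(j)|\le|i-j|$, and the pair $(r(i),\pi(i))$ determines $i$. Call $i$ *inner* if $7\le\pi(i)\le\ell-6$. Inner indices in different segments are at least 13 apart.

Put two inner columns in the same class when they have the same value of $\pi$. Put two inner rows in the same class when they have the same parity and the same value of

$$\pi(i)+10(-1)^ir(i).$$

Every other row or column forms its own class. There are $O(\ell+w)=O(\ell)$ classes. Write $\sim$ for membership of the same class. Recall that $\widetilde B_{ic}$ can be nonzero only if $|i-c|\le3$.

*Property 1.* Suppose $i\sim i'$, $c\sim c'$, $|i-c|\le3$ and $|i'-c'|\le3$. Then $|\pi(i)-\pi(i')|\le6$. This difference is $10|r(i)-r(i')|$, so it vanishes and $i=i'$. It follows that $|c-c'|\le6$, and hence $c=c'$.

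*Property 2.* The two rows of a tested pair have opposite parity, so they lie in different classes. Call them $i$ and $j$, with $i$ even. Their inner product after merging is the sum of $\widetilde B_{i'c}\widetilde B_{j'c'}$ over

$$i'\sim i,\quad j'\sim j,\quad c\sim c',\quad |i'-c|\le3,\quad |j'-c'|\le3. \tag{14}$$

For such indices,

$$10\{r(i')+r(j')-r(i)-r(j)\}=\{\pi(i)-\pi(j)\}-\{\pi(i')-\pi(j')\}\in[-9,9].$$

Thus $r(i')+r(j')=r(i)+r(j)$.

If $i$ is not inner, then $i'=i$, so $r(j')=r(j)$ and $j'=j$. The case where $j$ is not inner is symmetric. If both are inner, they lie in one segment, and $r(i')+r(j')=2r(i)$. The absence of progressions forces $r(i')=r(j')=r(i)$, and again $i'=i$ and $j'=j$.

In all cases $|c-c'|\le9$, so $c=c'$. The inner product is therefore unchanged. If a tested pair $(i',j')$ has the same image as $(i,j)$, then (14) holds with $c=c'=i'$, so the two pairs coincide.

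*Property 3.* Give each class the site $\lceil\pi(i)/w\rceil$ of one of its members $i$. Each site receives $O(w)$ classes, and $\pi$ varies by at most $10w$ within a class. Hence $B$ is local. ∎

### Proof of Lemma 3

*Coordinates.* Given $t>0$, $x_0$, and a symmetric $R$ supported on $\mathcal P$, the tested entries of $BB^T/t=C-R$ are known. By (6) they determine $x_0',x_0'',x_0''',x_1,x_1',\dots$ in turn. These determine $C$, and (10) determines $z_2$.

Thus $(t,x_0,z_1,z_3,R)$ are coordinates on $\mathcal V_a\cap\{t>0\}$, and $Z$ is a smooth function of these coordinates and $a$. Near $Z^\circ$, we have $Z\succeq0$ exactly when $R\succeq0$.

At $s=a=0$, the function (12) is nonnegative on the feasible set and vanishes only at the base point $(0,Z^\circ)$. Minimize it over a small compact coordinate neighbourhood of that point, with $R\succeq0$. As $(s,a)\to(0,0)$, these minimizers tend to the base point. They are then local minimizers of a convex problem, and hence equal $(\theta(s),Z(s))$. By uniqueness, the minimizer is continuous in $(s,a)$ near $(0,0)$.

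*The minimizer has $R=0$.* Take $s=a=0$. By (11), every term of (12) other than $\operatorname{tr}R$ has zero gradient at the base point. Also $\|R\|\le\operatorname{tr}R$ when $R\succeq0$. So near the base point, and for small $(s,a)$, the derivative of $\Phi_s$ in a direction $R\succeq0$ is at least $\frac12\operatorname{tr}R$. A nonzero $R$ could therefore be scaled down to reduce $\Phi_s$. Hence $R=0$ at the minimizer, and (8) applies.

*The value of $\theta$.* Since $z_1,z_2,z_3>0$, we may move $(\theta,Z)$ either way along $(1,H)$. We have $\langle A,H\rangle=0$, and the $z_1$ entry of $H$ is $2/\gamma$. The directional derivative of (12) is therefore

$$\langle I+H,\theta I+Z-Z^\circ\rangle+k\theta+(\theta+s)-\{\theta+s-\gamma(z_1-1)\},$$

and it vanishes. Apply (9) to $Z$ and to $Z^\circ$, for which $x_D=0$. This yields

$$\{k+\operatorname{tr}(I+H)\}\,\theta(s)=-x_D(s), \tag{15}$$

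and the coefficient on the left is positive.

*The variable $x_0$ moves with $s$.* Let $a=0$ and $R=0$. Let $V=\partial Z'/\partial x_0$ at the base point, where also $\partial Z'/\partial t=Z'^\circ$. The number $\langle Z'^\circ,V\rangle$ is $\alpha$ plus a quantity independent of $\alpha$, $K$ and $k$. Choose $\alpha\in\{1,2\}$ to make it nonzero.

As a function of $(\theta,t,x_0,z_1,z_3)$, $\Phi_0$ is a sum of squares vanishing at the base point, with positive definite Hessian there. By the implicit function theorem the minimizer is differentiable in $s$. Use dots for derivatives at $s=0$.

Since $x_D=t(x_0/t)^{2^D}$ and $D\ge1$, we have $\dot x_D=0$. Then (15) gives $\dot\theta=0$. Moreover,

$$\dot Z'=\dot tZ'^\circ+\dot x_0V,\qquad \dot z_2=T\dot t+g_1\dot z_1+g_3\dot z_3 .$$

Differentiating the stationarity conditions for $x_0$, $t$, $z_3$ and $z_1$ gives

$$\langle\dot Z',V\rangle+8\dot x_0=0,\quad \langle\dot Z',Z'^\circ\rangle+T\dot z_2=0,\quad m\dot z_3+g_3\dot z_2=0,\quad (1+\gamma^2)\dot z_1+g_1\dot z_2=\gamma .$$

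Suppose $\dot x_0=0$. The first three equations give $\dot t=0$, $\dot z_2=0$ and $\dot z_3=0$ in turn. The formula for $\dot z_2$ then gives $\dot z_1=0$, which contradicts the fourth equation. Hence $\dot x_0\ne0$.

*Conclusion.* Fix $\sigma>0$ so small that the preceding statements hold, with $Z(s)\in\mathcal U$, for $|s|\le\sigma$ and all small $a$. We may also require that $x_0/t$ has opposite signs at $s=\pm\sigma$ when $a=0$. For small $a>0$, these two values keep their signs and exceed $a$ in modulus.

The continuous function $x_0(s)/t(s)$ therefore passes in order, or in reverse order, through the values $a\cos(j\pi/2^D)$, $0\le j\le2^D$. At these points $x_D=(-1)^jta_D$ by (8). Equation (15) completes the proof. ∎

### Proof of Lemma 4

We first describe $\mathcal V_a$ by conditions $v^TZv'=0$, imposed on selected pairs from a list of $O(\ell+m)$ vectors. The list may contain repetitions. Call the coordinates outside $M$ *scalar*, and those of the block $tI_K$ *reference* coordinates.

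(a) List the unit vectors of the scalar coordinates and a basis for the coordinates of $M$. Select all pairs among them that contain a scalar unit vector. This forces $Z$ to be the direct sum of a block in the position of $M$ and a diagonal matrix.

(b) For consecutive reference coordinates $i,j$, list and select the pair $e_i+e_j$, $e_i-e_j$. This forces the reference entries to share one value, which we call $t$.

(c) The remaining equations are of two kinds. Those of the first kind prescribe an off-diagonal entry $M_{ij}$ as a multiple of $t$, possibly zero. For all of these together, take one *working vector* $e_i$ for each coordinate of $M$.

Those of the second kind fix the diagonal of the upper left block of $M$, fix the non-reference scalar entries of $Z'$, equate consecutive copies of $z_3$, or impose (10). There are $O(\ell+m)$ of them, each of the form

$$\sum_zc_zZ_{zz}+cM_{ij}=\beta t,$$

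where $z$ runs over at most three non-reference scalar coordinates. For each, take two new working vectors, $\sum_ze_z+e_i$ and $\sum_zc_ze_z+ce_j$. Omit $e_i$ and $e_j$ if no entry of $M$ occurs.

Let $f_1,\dots,f_K$ be all the working vectors; this defines $K$. Given (a), each remaining equation reads $f_i^TZf_j=\beta_{ij}t$ for its own pair $i\ne j$. Choose a symmetric $\Gamma$ with $\Gamma_{ij}=-\beta_{ij}$ on those pairs, and with a diagonal large enough that $\Gamma\succ0$ for all small $a$. Let $\Gamma=JJ^T$ be its Cholesky factorization.

List the vectors $v_i$ obtained from $f_i$ by placing row $i$ of $J$ on the reference coordinates. Given (a) and (b),

$$v_i^TZv_j=f_i^TZf_j+t\Gamma_{ij}.$$

Selecting the pairs that carry an equation therefore completes the description of $\mathcal V_a$.

Let $F$ have the listed vectors as rows, and let $e$ be the unit vector of the coordinate $z_1$. For a small fixed $\nu>0$, let $L$ be the upper triangular Cholesky factor with $L^TL=I-\frac12ee^T-\nu^2F^TF\succ0$. Put

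$$Q=\begin{pmatrix}e^T/2\\ e^T/2\\ \nu F\\ L\end{pmatrix}.$$

Then $Q^TQ=I$, $Q$ is continuous in $a$, and $(QZQ^T)_{12}=z_1/4$. Let the edges of $G_+$ be the off-diagonal positions at which $QZQ^T$ does not vanish identically on $\mathcal V_a$. No selected pair is an edge, so the asserted equivalence holds.

*Option 1.* Use the standard basis in (a), and set the unspecified off-diagonal entries of $\Gamma$ to zero. The matrix $M$ is local by Lemma 2, and its occupied sites have gaps of length $O(1)$.

Place each non-reference scalar coordinate of $Z'$ at the site of the row of $M$ to whose entry it is tied. Place $z_1$, $z_2$ and the first copy of $z_3$ at the site of the row containing $x_D$, and use that copy in (10). Place the other copies at successive sites.

Each working vector is now supported near one site, and there are $O(w)$ working vectors per site. Put the corresponding reference coordinate at that site, and order all indices by site. Then $\Gamma$, $J$, $F$, $L$, $Q$ and $QZQ^T$ are local in turn.

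*Option 2.* Make the following choices at $a=0$, and keep them for small $a$.

First, choose the unspecified off-diagonal entries of $\Gamma$ so that $v_i^TZ^\circ v_j\ne0$ for every unselected pair.

Second, choose the basis in (a) generically. Then $g^TZ^\circ g'\ne0$ for all basis vectors $g,g'$. The part of $v_i$ on the coordinates of $M$ is a multiple of a unit vector. If that multiple is zero, then $g^TZv_i$ vanishes on $\mathcal V_a$. Otherwise $g^TZ^\circ v_i\ne0$ for generic $g$, because $Z^\circ$ has a positive diagonal.

Third, multiply $L$ on the left by a generic rotation. The vectors $LZ^\circ g$ and $LZ^\circ v_i$ are nonzero; for the latter, note that $v_i$ has a nonzero reference part. The matrix $LZ^\circ L^T$ is singular and nonzero, so it is not a multiple of $I$. After a generic rotation, all entries of these vectors and all off-diagonal entries of this matrix are nonzero.

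Every row $v$ of $Q$ not yet considered is a multiple of a scalar unit vector or is supported on the reference coordinates. Such a $v$ is an eigenvector of each $Z\in\mathcal V_a$, with positive eigenvalue when $Z$ is near $Z^\circ$. So for any other row $v'$, the entry $v^TZv'$ has the sign of $v^Tv'$, and it vanishes identically if $v^Tv'=0$.

All remaining off-diagonal entries either vanish identically on $\mathcal V_a$ or are nonzero at $(a,Z)=(0,Z^\circ)$. Continuity gives the neighbourhood $\mathcal U$. ∎

### Proof of Proposition 1

Let $\Pi=I-QQ^T$, a projection of rank $k$. Define

$$E=(\Pi/k)\oplus(-1)\oplus0,\qquad W^\circ=QZ^\circ Q^T\oplus0\oplus(-\gamma),$$

$$Y=\big[\{QAQ^T-(\operatorname{tr}A)\Pi/k\}\oplus0\oplus0\big]-W^\circ,$$

and let $S_\eta$ be given by $U^TS_\eta U=I+\sqrt\eta\,E+\eta Y$.

*Reduction by symmetry.* Both $G$ and $S_\eta$ are invariant under the simultaneous exchanges $1\leftrightarrow1'$ and $2\leftrightarrow2'$. By uniqueness, so is the solution. It therefore splits as $\Omega_+\oplus\Omega_-$, where $\Omega_+$ is expressed in the first $N+k$ columns of $U$, and $\Omega_-$ in the basis $(e_1-e_{1'})/\sqrt2$, $(e_2-e_{2'})/\sqrt2$.

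Since $\{1,2'\}$ and $\{1',2\}$ are not edges, such a matrix lies in $\mathcal L_G$ exactly when

$$\Omega_+\in\mathcal L_{G_+}\quad\text{and}\quad(\Omega_-)_{12}=(\Omega_+)_{12}.$$

Exchanging the two diagonal entries of $\Omega_-$ preserves feasibility and the objective, so they are equal at the solution. The eigenvalues of $\Omega_-$, with eigenvectors $(1,1)$ and $(1,-1)$, then differ by $2(\Omega_+)_{12}$.

*Parametrization.* Write $u=1+\eta\theta$. Then $\kappa u=\kappa_0(1+\eta v)$ with $v=\theta+s+\eta\theta s$. The matrices just described are $\Omega=U(I+\eta W)U^T$, where

$$W=(\theta I+X)\oplus(v-\delta)\oplus(v-\delta-4\gamma X_{12}),\qquad X\in\mathcal L_{G_+}.$$

For fixed $s$ and $\eta$, this is an affine parametrization of $(\Omega,u)$ by $(\theta,X,\delta)$.

Fix a closed ball centred at $(\theta(s),QZ(s)Q^T,0)$ on which $X_{12}>0$. Because $\kappa_0>1$, for small $\eta$ the constraint $uI\preceq\Omega\preceq\kappa uI$ is equivalent on this ball to $X\succeq0$ and $\delta\ge0$.

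*Passage to the limit.* Uniformly on the ball, and up to an additive term free of $(\theta,X,\delta)$,

$$f_{S_\eta}(\Omega)=\eta^{3/2}\langle E,W\rangle+\eta^2\{\langle Y,W\rangle+\tfrac12\|W\|^2\}+O(\eta^3).$$

Also $\langle E,W\rangle=\langle\Pi,X\rangle/k+\delta-s-\eta\theta s$. Let $W_0$ denote $W$ with $v$ replaced by $\theta+s$. After dividing by $\eta^2$ and dropping constants, the objective becomes

$$\frac{\langle\Pi,X\rangle/k+\delta}{\sqrt\eta}+\tfrac12\|W_0-W^\circ\|^2+\langle A,Q^TXQ\rangle-\frac{\operatorname{tr}A}{k}\langle\Pi,X\rangle+O(\sqrt\eta). \tag{16}$$

The first numerator is nonnegative on the feasible set. It vanishes exactly when $\delta=0$ and $X=QZQ^T$ with $Z\succeq0$. In that case $Z\in\mathcal V_a$ by Lemma 4, and the next three terms of (16) sum to $\Phi_s(\theta,Z)$.

Compare a minimizer over the feasible part of the ball with the centre. Any cluster point of such minimizers, as $\eta\downarrow0$, has a zero numerator and a value of $\Phi_s$ no larger than that at the centre. It must therefore be the centre. For small $\eta$ these minimizers are interior to the ball, and by convexity they are global. This proves (13).

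The eigenvalue statements follow because $QZQ^T$ is positive semidefinite and singular, $z_1>0$ and $\kappa_0>1$. ∎

### Proof of Theorem 1

Use option 1 of Lemma 4, and give $1'$ and $2'$ the sites of $1$ and $2$. For an absolute constant $C_1$, the graph $G$ has at most $C_1(\ell+\kappa_0^2)$ vertices and, ordered by site, bandwidth at most $C_1w$. Take

$$\ell=\lfloor p/(3C_1)\rfloor,\qquad w=\lfloor b/(3C_1)\rfloor .$$

For large $C_0$ we have $\ell\ge4$, $1\le w\le\ell$, and fewer than $p$ vertices. Since $r_3(b)\le\lceil b/w\rceil r_3(w)$, Lemma 2 gives $D\ge c_0\,p\,r_3(b)$.

Fix $a$ and the points $s_j$ from Lemma 3, using a neighbourhood on which $z_1>0$. Put $\kappa_j=\kappa_0(1+\eta s_j)$. By Proposition 1, we can fix $\eta$ so that, for every $j$, we have $\kappa_j\in\mathcal I$ and $\lambda_{\max}(\widehat\Omega)>1$, while both $\lambda_{\min}(\widehat\Omega)-1$ and $\lambda_{\max}(\widehat\Omega)/\kappa_j-1$ have the sign of $\theta(s_j)$.

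Now add isolated vertices to reach dimension $p$, and take $S=S_\eta\oplus I$. We check that the sign of $\lambda_{\min}(\widehat\Omega(\kappa_j))-1$ does not change.

If $\theta(s_j)<0$, then 1 lies strictly between the extreme eigenvalues of the old solution. Its direct sum with $I$ is feasible and minimizes both parts of the objective, so it is the new solution.

If $\theta(s_j)>0$, let $\phi(u)$ be the minimum of the old objective over $\Omega\in\mathcal L_G$ with $uI\preceq\Omega\preceq\kappa_juI$. This function is convex and finite for $u>0$. Its minimizers form the interval $[\lambda_{\max}/\kappa_j,\lambda_{\min}]$ of the old solution, which lies to the right of 1. Hence its right derivative at 1 is negative. Each added vertex contributes $\min_{u\le d\le\kappa_ju}(d-\log d)$, a convex function of $u$ with derivative zero at 1. Every optimal $u$ in the enlarged problem therefore still exceeds 1.

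This proves conclusion 1. In both cases we also have $\lambda_{\min}(\widehat\Sigma(\kappa_j))<S_{pp}$. These are finitely many strict inequalities, so by Lemma 1 they persist on an open set of matrices $S$.

Because vertex $p$ is isolated, $\widehat\Omega_{pp}$ can be replaced by any number between the extreme eigenvalues of $\widehat\Omega$ without losing feasibility. Optimality then gives

$$\widehat\Sigma_{pp}(\kappa)=\min\{S_{pp},\lambda_{\max}(\widehat\Sigma(\kappa))\}$$

near each $\kappa_j$. This proves conclusion 2.

Finally, $\widehat\Sigma_{pp}$ is constant near one endpoint of $[\kappa_j,\kappa_{j+1}]$ and takes a different value at the other. Being continuous, it cannot be analytic throughout the interior. Each of these $2^D$ intervals therefore contains a breakpoint. ∎

### Proof of Theorem 2

We use the following case of quantifier elimination (Basu, Pollack and Roy, 2006, Theorem 14.16). Consider the real zero set of a polynomial of degree at most 6 in $2+d$ variables. Its projection onto the first two coordinates is a Boolean combination of sign conditions on $2^{O(d)}$ polynomials, each of degree $2^{O(d)}$.

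*Encoding optimality with $O(pb)$ unknowns.* A matrix of bandwidth $b$ is positive semidefinite exactly when it equals $LL^T$ with $L$ lower triangular of bandwidth $b$. For definite matrices this is the Cholesky factorization, and the singular case follows by taking a limit. Introduce such factors for $\Omega$, $\Omega-uI$ and $\kappa uI-\Omega$.

Let $L$ be the factor of $\Omega$. Since $\Omega^{-1}L=L^{-T}$, the entries of $\Sigma=\Omega^{-1}$ inside the band satisfy

$$L_{jj}\sum_{l=j}^{\min(j+b,p)}\Sigma_{il}L_{lj}=\mathbf 1\{i=j\},\qquad j\le i\le\min(j+b,p).$$

Conversely, these equations force $L_{jj}\ne0$. They determine the band of the symmetric matrix $\Sigma$ by backward recursion on $j$, treating $i>j$ before $i=j$; compare Erisman and Tinney (1975).

The matrix $\Psi$ is eliminated by imposing the stationarity equation in (5) only on the diagonal and the edges. Of $\Lambda_1$ and $\Lambda_2$, keep only the principal submatrices on the windows

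$$\{(l-1)b+1,\dots,(l+1)b\}\cap\{1,\dots,p\},\qquad 1\le l\le\lceil p/b\rceil,$$

and require each of them to be of the form $PP^T$. These weaker conditions are clearly necessary.

They are also sufficient. Each column of a banded triangular factor is supported in one window, so $\langle\Lambda_i,X\rangle\ge0$ for every $X\succeq0$ of bandwidth $b$. Hence, for any feasible $(\Omega',u')$,

$$\langle S-\Omega^{-1},\Omega'-\Omega\rangle=\langle\Lambda_1,\Omega'-u'I\rangle+\langle\Lambda_2,\kappa u'I-\Omega'\rangle\ge0 .$$

Optimality in (2) is thus equivalent to the solvability of equations of degree at most 3 in $\kappa$ and $O(pb)$ unknowns.

For (3), take $b=p-1$ and retain $\Psi$, with zero diagonal. The subgradient condition is expressed with two more unknowns per entry:

$$\Psi_{ij}^2+\xi_{ij}^2=\mu^2,\qquad \xi_{ij}\Omega_{ij}=0,\qquad \Psi_{ij}\Omega_{ij}=\zeta_{ij}^2 .$$

In either case, summing the squares of the equations gives one polynomial of degree at most 6.

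*Counting breakpoints.* Fix an entry $y(\kappa)=\widehat\Omega_{ij}(\kappa)$. By the cited theorem, its graph over $\kappa>1$ is described by $2^{O(pb)}$ polynomials of degree $2^{O(pb)}$. The graph has empty interior, so it lies in the zero set of the product $P(\kappa,y)$ of the nonzero ones.

Remove repeated factors from $P$. Factors depending only on $\kappa$ can also be removed, because $y$ is continuous. The resultant of $P$ and $\partial P/\partial y$ with respect to $y$ is then a nonzero polynomial in $\kappa$ of degree at most $2(\deg P)^2$. Away from its zeros, continuity and the implicit function theorem show that $y$ is analytic. Summing over the entries proves the theorem. ∎

### Proof of Theorem 3

Multiplying $S$ and $\mu$ by the same positive number only rescales the solution. We may therefore assume that $\mu=1/(2p\kappa_0)$.

Take $w=\ell=\lfloor p/(3C_1)\rfloor$. Use option 2 of Lemma 4, and apply Lemma 3 with the resulting neighbourhood, shrunk so that $z_1>0$ on it. Let $\Omega_j$ solve (2) for $G$, $S_\eta$ and $\kappa_j=\kappa_0(1+\eta s_j)$.

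By (13), the entries of $\Omega_j$ on the edges $\{1,1'\}$ and $\{2,2'\}$ tend to $(1-\kappa_0)/2$. Every other edge entry, divided by $\eta$, tends to a positive multiple of an edge entry of $QZ(s_j)Q^T$. So for small $\eta$, all edge entries of $\Omega_j$ are nonzero, with signs independent of $j$.

Let $\Xi$ carry these signs on the edges and zeros elsewhere. Since $\lambda_{\min}(S_\eta)\to1/\kappa_0$ and $\|\Xi\|\le p$, the matrix $S=S_\eta-\mu\Xi$ is positive definite for small $\eta$.

Let $\Lambda_1,\Lambda_2,\Psi$ be the multipliers in (5) for $\Omega_j$. Taking traces gives

$$(\kappa_j-1)\operatorname{tr}\Lambda_2=\operatorname{tr}(S_\eta-\Omega_j^{-1}).$$

Proposition 1 shows that $S_\eta-\Omega_j^{-1}\to0$. Hence $\Lambda_2$, $\Lambda_1$ and $\Psi$ all tend to zero. For small $\eta$, every entry of $\Psi$ is at most $\mu$ in modulus, so $\mu\Xi+\Psi$ is a subgradient of the penalty at $\Omega_j$. Moreover,

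$$S-\Omega_j^{-1}+(\mu\Xi+\Psi)=\Lambda_1-\Lambda_2 .$$

By Lemma 1, $\Omega_j$ solves (3) for $S$ and $\kappa_j$.

Finally, enlarge $S$ to $S\oplus I$ of order $p$. Changing the sign of an added variable preserves (3). By uniqueness, the added variables are therefore isolated in the solution for every $\kappa$. The argument with isolated vertices in the proof of Theorem 1 now applies, with the penalty included in $\phi$. It gives $2^D$ level crossings and $2^D$ breakpoints, where $D\ge c_0\,p\,r_3(p)$. ∎

### Proof of Theorem 4

Take $G$, $S_\eta$ and $\kappa_j$ as in the proof of Theorem 1, before isolated vertices are added. Define $S'\succ0$ by

$$U^TS'U=I+\{(\Pi/k)\oplus0\oplus0\}.$$

By (13), and because $\Pi Q=0$,

$$f_{S'}(\widehat\Omega(\kappa_j))=f_{S'}(UU^T)+\eta\,\theta(s_j)+o(\eta).$$

For small $\eta$, these $2^D+1$ values lie alternately above and below $f_{S'}(UU^T)$. At least $2^{D-1}-1$ of the low values lie between two high ones. By continuity, each such interval contains a local minimum whose value is below that level.

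To reach dimension $p$, add isolated variables with variance $\kappa_0^{-1/2}$ in both $S_\eta$ and $S'$. For small $\eta$, the number $\sqrt{\kappa_0}$ lies between the extreme eigenvalues of every $\widehat\Omega(\kappa_j)$. The enlarged solution is then $\widehat\Omega(\kappa_j)\oplus\sqrt{\kappa_0}\,I$, and the held-out values all change by the same constant. ∎
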